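# Limit laws and domains of attraction for k-means clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample is drawn from a distribution on $\mathbb R^d$ that has a finite second moment, gives no mass to hyperplanes, and has a unique optimal set of $k$ cluster centres. With no further assumption, a necessary and sufficient condition is found for the error in the $k$-means centres to have a limit law under scalar norming. The law is built from a normal vector, a compact convex set and an exponent in $[0,1]$; Pollard's central limit theorem is the case of an ellipsoid and exponent 1. Up to linear embedding, every law of this form occurs for two clusters in a suitable dimension. When the optimum is unique, the condition holds for every finite mixture of nonsingular normal laws, however singular the Hessian. For densities that are piecewise analytic on polytopes, again with a unique optimum, norming suitable coordinates by rational powers of $n$ gives a limit carried by no hyperplane. Smoothness alone guarantees no limit: for each even $d$, one smooth log-concave density has a translate of every probability law on $\mathbb R^{d-1}$ as a subsequential limit.

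*Key words and phrases.* $k$-means clustering, singular Hessian, domain of attraction, convex conjugate, o-minimal structure, cosine transform.

## 1. Introduction

This paper determines the limit laws of the $k$-means centres under scalar norming, together with their domains of attraction. It describes what becomes of the central limit theorems of Hartigan (1978) and Pollard (1982a) when their smoothness and nonsingularity conditions are removed.

Let $P_n$ be the empirical measure of $n$ independent observations from a distribution $P$ on $\mathbb R^d$. For a vector of centres $a=(a_1,\dots,a_k)$ put

$$\phi(x,a)=\min_j\|x-a_j\|^2,\qquad W_n(a)=P_n\phi(\cdot,a),\qquad W(a)=P\phi(\cdot,a),$$

and let $b_n$ minimize $W_n$. The *standing assumptions* are:

(i) $W$ has a minimizer $\mu$ that is unique apart from the order of its centres;

(ii) $P\|x\|^2<\infty$;

(iii) every hyperplane has $P$ measure zero.

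Pollard assumed in addition a continuous density with a tail bound, and positive definiteness of the Hessian $\Gamma$ of $W$ at $\mu$. He showed that $n^{1/2}(b_n-\mu)$ converges in law to $\Gamma^{-1}Z$, for a certain normal vector $Z$. He remarked that the condition on $\Gamma$ looked nearly superfluous, although he could not remove it.

The condition can fail. Serinko and Babu (1992) treated singular cases on the line, including the double exponential law, where the rate is $n^{-1/4}$. Radchenko (2008) analysed a planar example with two different rates. These results, like the smeary limit theorem of Eltzner and Huckemann (2019) for Fréchet means, start from a known expansion of the criterion. They do not say which laws can arise, or when there is a limit at all. Nor do they cover a general normal mixture, for which $\mu$ is not known explicitly. The nearest precedent for a complete answer is Smirnov's (1952) classification for sample quantiles, where the parameter is real and the criterion convex.

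Under the standing assumptions, Theorem 1 shows that every nonzero limit of $(b_n-\mu)/c_n$ has the form

$$\sigma_K(Z)^{\alpha}\,y_K(Z),\qquad 0\le\alpha\le1. \tag{1}$$

Here $K$ is a compact convex set containing the origin, $\sigma_K(z)=\max_{y\in K}z'y$, and $y_K(z)$ is the maximizing point, which is unique for almost all $z$. A limit exists exactly when the convex hulls of the sets of nearly optimal centres have a limiting shape and a regularly varying size. Theorem 2 verifies this condition for all finite mixtures of nonsingular normal laws that satisfy (i). Theorem 3 also resolves the faster coordinates when $W$ is subanalytic near $\mu$. Theorem 4 shows, for $k=2$ and even $d$, that every law (1) based on a standard normal vector in $\mathbb R^{d-1}$ occurs, and that subsequential limits can be arbitrary up to translation.

The difficulty is that a singular minimum in several variables has no normal form. The function $W$ is not convex, and it may be nearly constant along a cusp or a more complicated variety. The proofs therefore leave $W$ unexpanded and use the approximation

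$$b_n-\mu\approx\nabla\Psi(n^{-1/2}Z), \tag{2}$$

where $\Psi$ is a local convex conjugate of $W$. Convexity of $\Psi$ takes the place of smoothness of $W$. It also gives the converse, because a gradient of a convex function is determined by the law to which it carries $Z$. Section 2 makes (2) precise.

Integrals are written as linear functionals, a set also stands for its indicator, and $\rightsquigarrow$ denotes convergence in law. Throughout, $\varepsilon=n^{-1/2}$ and $0^0=1$. Compact convex sets converge in the Hausdorff metric; equivalently, their support functions converge pointwise. The *radius* of a set is the largest norm of its points. For regular variation see Bingham, Goldie and Teugels (1987).

## 2. The conjugate approximation

The standing assumptions apply throughout Sections 2 to 4. The centres $\mu_j$ are then distinct, their cells have positive probability, and $\{W\le W(\mu)+t\}$ is compact for small $t$ (Graf and Luschgy, 2000, Section 4). Label $b_n$ so that it is as close as possible to $\mu$. Then $u_n=b_n-\mu$ tends to zero in probability (Pollard, 1982b).

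Let $A_j(a)$ be the set of points whose nearest centre is $a_j$, with ties given to the lowest index. Let $\Delta(x,a)$ be the vector with blocks $-2A_j(a)(x-a_j)$. By Lemma A of Pollard (1982a), $W$ is differentiable near $\mu$, with gradient $P\Delta(\cdot,a)$. Put $X_n=n^{1/2}(P_n-P)$. Then

$$Z_n=-X_n\Delta(\cdot,\mu)\rightsquigarrow Z\sim N(0,V),$$

where $V$ is block diagonal with blocks $4P[A_j(\mu)(x-\mu_j)(x-\mu_j)']$. By (iii), $V$ is nonsingular.

Write $w(u)=W(\mu+u)-W(\mu)$. Fix a small closed ball $B$ about the origin, on which the centres $\mu+u$ stay distinct and $w$ vanishes only at $0$. Define

$$\Psi(z)=\max_{u\in B}\,[z'u-w(u)],$$

and let $U(z)$ be a measurable choice of maximizer. The function $\Psi$ is convex and nonnegative, and $\Psi(0)=0$. Every maximizer is a subgradient of $\Psi$ at $z$, and $U(z)\to0$ as $z\to0$.

Since $\phi(x,a)-\|a\|^2$ is a minimum of concave functions of $a$, we have $w(u+v)\le w(u)+v'\nabla w(u)+\|v\|^2$. For small $z$ and $y$, take $v=y/2$ and $u=U(z)$, so that $\nabla w(u)=z$. This gives

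$$\Psi(z+y)\ge\Psi(z)+y'U(z)+\tfrac14\|y\|^2. \tag{3}$$

Given constants $c_n>0$, put

$$h_n(z)=\frac{\Psi(\varepsilon z)}{\varepsilon c_n}. \tag{4}$$

For these nonnegative convex functions, pointwise boundedness and pointwise convergence are automatically locally uniform. Taking $z=(M+1)u/\|u\|$ shows that, for $u\in B$,

$$w(u)\le M\varepsilon\|u\|\quad\text{implies}\quad\|u\|\le c_n\sup_{\|z\|\le M+1}h_n(z). \tag{5}$$

Finally, define $R_n$ by

$$W_n(\mu+u)-W_n(\mu)=w(u)-\varepsilon Z_n'u+\varepsilon R_n(u). \tag{6}$$

The first lemma is a Lipschitz version of Pollard's stochastic differentiability.

**Lemma A.** *If $\delta_n\to0$, then $R_n$ has a Lipschitz constant $\eta_n=o_p(1)$ on $\{\|u\|\le\delta_n\}$.*

**Proof.** Each coordinate of $\Delta(\cdot,\mu+u)$ is an affine function multiplied by the indicator of an intersection of $k-1$ half spaces. For $u\in B$ it is bounded by $C(1+\|x\|)$. Such functions form a Donsker class (Pollard, 1982a, Section 2). By (iii) and dominated convergence, $\Delta(\cdot,\mu+u)\to\Delta(\cdot,\mu)$ in $L^2(P)$ as $u\to0$. Hence

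$$\eta_n=\sup_{\|u\|\le\delta_n}\big\|X_n[\Delta(\cdot,\mu+u)-\Delta(\cdot,\mu)]\big\|=o_p(1).$$

For a fixed sample $R_n$ is locally Lipschitz, and for almost every $u$ its gradient is the vector inside the norm. $\square$

Suppose $v_n=o_p(1)$. Let $\delta_n$ decrease so slowly that $\|u_n\|$ and $\|v_n\|$ are less than $\delta_n$ with probability tending to one. On that event, the inequality $W_n(b_n)\le W_n(\mu+v_n)$ gives

$$\varepsilon Z_n'v_n-w(v_n)\le\varepsilon Z_n'u_n-w(u_n)+\varepsilon\eta_n\|v_n-u_n\|. \tag{7}$$

**Lemma B.** *Along any subsequence, $u_n=O_p(c_n)$ if and only if $h_n$ is pointwise bounded. If $h_n$ converges pointwise to a finite function $h$, then*

$$\Big(\frac{u_n}{c_n},\ \frac{w(u_n)}{\varepsilon c_n}\Big)\rightsquigarrow\big(\nabla h(Z),\ Z'\nabla h(Z)-h(Z)\big).$$

**Proof.** With $v_n=0$, inequality (7) gives $w(u_n)\le(\|Z_n\|+\eta_n)\varepsilon\|u_n\|$. If $h_n$ is pointwise bounded, then $u_n=O_p(c_n)$ by (5).

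Conversely, suppose that $u_n=O_p(c_n)$ but $h_n(z)\to\infty$ along a subsequence. The nonrandom vectors $v_n=U(\varepsilon z)$ satisfy $\|v_n\|/c_n\to\infty$ and $w(v_n)\le\varepsilon\|z\|\,\|v_n\|$. Dividing (7) by $\varepsilon\|v_n\|$ gives

$$Z_n'v_n/\|v_n\|\le\|z\|+o_p(1).$$

This is impossible, because $V$ is nonsingular.

Now let $h_n\to h$, and put $Y_n=u_n/c_n$. Take $v_n=U(\varepsilon Z_n)$. The vector $v_n/c_n$ is a subgradient of $h_n$ at $Z_n$, so it is $O_p(1)$. From (7) and the definition of $h_n$,

$$Z_n'Y_n-\frac{w(u_n)}{\varepsilon c_n}=h_n(Z_n)+o_p(1).$$

Consequently, for each $z$,

$$h_n(z)\ge z'Y_n-\frac{w(u_n)}{\varepsilon c_n}=h_n(Z_n)+(z-Z_n)'Y_n+o_p(1).$$

In any weak limit point $(Z,Y)$ of $(Z_n,Y_n)$, the vector $Y$ is therefore almost surely a subgradient of $h$ at $Z$. Since $Z$ has a density, $Y=\nabla h(Z)$. Both limits follow. $\square$

It remains to decide when $h_n$ converges. Let $K_t$ be the convex hull of $\{u\in B:w(u)\le t\}$, and let $\rho(t)$ be its radius. The next lemma, like (5), holds for any continuous $w\ge0$ on a ball that vanishes only at the origin.

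**Lemma C.** (a) *Suppose the whole sequence $h_n$ converges to a finite function $h$ that is not identically zero. Then $h=\sigma_K^p/p$ for some $p\ge1$ and some compact convex $K$ containing $0$. The sequence $\varepsilon c_n$ is regularly varying with index $-p/2$. The function $\rho$ is regularly varying at zero with index $\gamma=1-1/p$, and $K_t/\rho(t)$ converges to a positive multiple of $K$ as $t\downarrow0$.*

(b) *Conversely, suppose $\rho$ is regularly varying at zero with index $\gamma\in[0,1)$, and $K_t/\rho(t)\to K$. Put $p=1/(1-\gamma)$, choose $t_n\to0$ with $t_n/\rho(t_n)\sim\varepsilon$, and let $c_n=\gamma^{p-1}\rho(t_n)$. Then $h_n\to\sigma_K^p/p$.*

**Proof.** (a) Write $t_n=\varepsilon c_n$. Suppose $m=m(n)$ satisfies $n/m\to\lambda^2>0$. By locally uniform convergence,

$$\Psi(m^{-1/2}z)/t_n\to h(\lambda z),\qquad \Psi(m^{-1/2}z)/t_m\to h(z).$$

Using a point at which $h>0$, we see that $t_m/t_n$ has a limit $\kappa(\lambda)$, and then that $h(\lambda z)=\kappa(\lambda)h(z)$ for all $z$. The function $\kappa$ is continuous and multiplicative, so $\kappa(\lambda)=\lambda^p$. Convexity forces $p\ge1$. Thus $t_n$ is regularly varying with index $-p/2$, and $t_{n+1}/t_n\to1$.

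The function $(ph)^{1/p}$ is the gauge of the convex set $\{ph\le1\}$. It is finite, nonnegative and sublinear, so it equals $\sigma_K$ for a compact convex $K$ containing $0$.

We claim that, for each $t>0$,

$$K_{tt_n}/c_n\to(t/\gamma)^\gamma K, \tag{8}$$

where the factor is read as $1$ if $\gamma=0$. Let $s_n(t,z)$ be the support function of the left side. For every $\lambda>0$ we have $s_n(t,z)\le[h_n(\lambda z)+t]/\lambda$. Letting $n\to\infty$ and then minimizing over $\lambda$ gives

$$\limsup_n s_n(t,z)\le(t/\gamma)^\gamma\sigma_K(z).$$

For the lower bound we may suppose $\sigma_K(z)>0$. Put $v_n=U(\varepsilon\lambda z)$. Then $z'v_n/c_n$ is a subgradient of the convex function $\lambda\mapsto h_n(\lambda z)$, whose limit is differentiable for $\lambda>0$. Hence

$$z'v_n/c_n\to\lambda^{p-1}\sigma_K(z)^p,\qquad w(v_n)/t_n\to\gamma\lambda^p\sigma_K(z)^p.$$

Whenever the second limit is less than $t$, the first is a lower bound for $\liminf s_n(t,z)$. Taking the supremum over such $\lambda$ proves (8).

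Given $\tau\downarrow0$, choose $n$ with $\tau/t_n\to1$. The sets $K_t$ increase with $t$, and the limit in (8) is continuous in $t$. So (8) remains true with $\tau$ in place of $t_n$. This gives $\rho(t\tau)/\rho(\tau)\to t^\gamma$ and the convergence of $K_\tau/\rho(\tau)$.

(b) Such $t_n$ exist because $t/\rho(t)$ is regularly varying with positive index. First use the constants $c_n=t_n/\varepsilon\sim\rho(t_n)$, and define $s_n$ as above. Then $s_n(t,z)\to t^\gamma\sigma_K(z)$, locally uniformly in $t>0$. Monotonicity in $t$ controls small $t$. For $t\ge1$, Potter's bounds and the boundedness of $\rho$ give $s_n(t,z)\le C\|z\|t^{(1+\gamma)/2}$. Therefore

$$h_n(z)=\sup_{t>0}\,[s_n(t,z)-t]\to\sup_{t>0}\,[t^\gamma\sigma_K(z)-t]=\gamma^{p-1}\sigma_K(z)^p/p.$$

Rescaling $c_n$ removes the constant. $\square$

## 3. The main theorem

One more ingredient is needed, the theorem of McCann (1995): if a random vector $Z$ has a density and $\nu$ is any probability law on the same space, then some convex function $h$ makes $\nabla h(Z)$ have law $\nu$, and $\nabla h(Z)$ is almost surely unique. No moments are required.

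**Theorem 1.** *Under the standing assumptions, the following are equivalent.*

(a) *For some constants $c_n>0$, the vectors $(b_n-\mu)/c_n$ converge in law to a limit that is not almost surely zero.*

(b) *The radius $\rho$ is regularly varying at zero, and $K_t/\rho(t)$ converges to a set $K$ as $t\downarrow0$.*

*In that case the index $\gamma$ of $\rho$ lies in $[0,\frac12]$. Put $\alpha=\gamma/(1-\gamma)$, choose $t_n\to0$ with $t_n/\rho(t_n)\sim n^{-1/2}$, and let $c_n=\gamma^\alpha\rho(t_n)$. Then $n^{\alpha/2}c_n$ is slowly varying and, jointly,*

$$\frac{b_n-\mu}{c_n}\rightsquigarrow\sigma_K(Z)^\alpha y_K(Z),\qquad \frac{W(b_n)-W(\mu)}{n^{-1/2}c_n}\rightsquigarrow\gamma\,\sigma_K(Z)^{1+\alpha}. \tag{9}$$

*Every limit in* (a) *is a positive multiple of the first limit in* (9).

**Proof.** Assume (a). By Lemma B the functions $h_n$ are locally bounded, so every subsequence has a convergent subsequence. For each limit $h$, Lemma B shows that $\nabla h(Z)$ has the limit law in (a). The density of $Z$ is everywhere positive, so McCann's theorem determines $\nabla h$ almost everywhere. Since $h(0)=0$, it determines $h$. Thus the whole sequence converges, its limit is not identically zero, and Lemma C(a) gives (b).

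Assume (b). The function $\rho$ is nondecreasing. Because $w(u)\le\|u\|^2$, it satisfies $\rho(t)\ge t^{1/2}$ for small $t$. Hence $0\le\gamma\le\frac12$. Lemma C(b) gives $h_n\to h=\sigma_K^p/p$ with $p=1+\alpha$. Almost everywhere,

$$\nabla h=\sigma_K^\alpha y_K,\qquad z'\nabla h(z)-h(z)=\gamma\sigma_K(z)^p,$$

so (9) follows from Lemma B. Slow variation follows from Lemma C(a). Two admissible norming sequences give proportional functions $h_n$ with nonzero finite limits, so their ratio converges to a positive constant. $\square$

If $W$ has a positive definite Hessian, then $\gamma=\frac12$ and $K$ is a multiple of the ellipsoid $\{u'\Gamma u\le1\}$. The first limit in (9) then reduces to $n^{1/2}(b_n-\mu)\rightsquigarrow\Gamma^{-1}Z$.

In general a statistician knows neither $K$ nor $\alpha$, and there may be no limit law. A confidence region of the right size is available nevertheless. Put $V_n=P_n[\Delta(\cdot,b_n)\Delta(\cdot,b_n)']$ and fix $q>0$. Let $C_n$ consist of those $a$, labelled to be as close as possible to $b_n$, for which $\|a-b_n\|\le1$ and

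$$n^{1/2}\|V_n^{-1/2}P_n\Delta(\cdot,a)\|\le q,\qquad n^{1/2}[W_n(a)-W_n(b_n)]\le2q\|V_n^{1/2}(a-b_n)\|.$$

The first inequality inverts a score test, as in Stock and Wright (2000). The second controls the diameter.

**Corollary.** *Under the standing assumptions, $\mathbb P\{\mu\in C_n\}\to\mathbb P\{\chi^2_{kd}\le q^2\}$. Whenever $b_n-\mu=O_p(c_n)$, the diameter of $C_n$ is also $O_p(c_n)$.*

**Proof.** By (ii), (iii) and consistency, $V_n\to V$ in probability. At $a=\mu$ the first inequality reads $\|V_n^{-1/2}Z_n\|\le q$. When it holds, (6) and Lemma A bound the left side of the second inequality by $(q+o_p(1))\|V_n^{1/2}u_n\|$. This gives the coverage probability.

The second inequality and the uniform law of large numbers show that $\sup_{C_n}W\to W(\mu)$ in probability. By (i) and the labelling rule, $C_n$ shrinks to $\mu$. Then (6) gives $w(u)\le O_p(\varepsilon)(\|u\|+\|u_n\|)$, uniformly for $\mu+u\in C_n$. Apply (5) and Lemma B to those $u$ with $\|u\|\ge\|u_n\|$. $\square$

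## 4. Distributions that always have a limit law

Condition (b) of Theorem 1 excludes oscillation of $W$. Oscillation can often be ruled out without locating $\mu$.

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^N$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and contains no subsets of the line except finite unions of points and intervals. Its members, and the functions whose graphs are members, are called *definable*. We use the monotonicity, definable choice and smooth cell decomposition theorems (van den Dries and Miller, 1996).

The *globally subanalytic* sets form the o-minimal structure generated by the restrictions of analytic functions to compact boxes. Speissegger (1999) proved that its *Pfaffian closure* is again o-minimal. In that larger structure $\exp$ is definable. So is every $C^2$ function on a connected definable open set whose gradient is definable, since its graph is a Rolle leaf.

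**Lemma D.** *Let $P$ satisfy* (ii).

(a) *If $P$ is a finite mixture of nonsingular normal laws and laws with globally subanalytic densities, then $w$ is definable on $B$ in the Pfaffian closure.*

(b) *The function $w$ is globally subanalytic on $B$ if $P$ has a density $\sum_l f_lS_l$, a finite sum in which each $S_l$ is a compact convex polytope and $f_l$ is analytic near $S_l$. The same holds for a finite mixture of nonsingular normal laws if $k=2$ or $d=1$.*

**Proof.** (a) Since $W$ is linear in $P$, consider one component at a time. A parametrized integral of a globally subanalytic function is a polynomial in globally subanalytic functions and their logarithms (Comte, Lion and Rolin, 2000). This settles the subanalytic components.

For a normal component it suffices, after an affine change of variable, to prove definability of

$$I(A,c)=\int_{\{Ax\le c\}}Q(x)e^{-\|x\|^2/2}\,dx$$

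for every monomial $Q$ and every number of constraints. Use induction on $d$, the case $d=0$ being trivial. Zero rows of $A$ can be removed by a finite division into cases. Where no row vanishes, $I$ is continuous. On the dense open subset where no two bounding hyperplanes coincide, it is $C^1$. Its partial derivatives there are integrals, over facets, of polynomials multiplied by $e^{-\|x\|^2/2}$.

Parametrize the hyperplane of a facet by $x=x_0+Oy$, where $O$ is an isometry, $O'x_0=0$, and both $x_0$ and $O$ depend semialgebraically on $(A,c)$. The exponential factors as $e^{-\|x_0\|^2/2}e^{-\|y\|^2/2}$, so $\nabla I$ is definable by the inductive hypothesis. It is therefore $C^1$ on finitely many open cells with dense union. The function $I$ is definable on each such cell, and by continuity it is definable everywhere.

(b) Partition the values of $a$ into finitely many semialgebraic sets according to the combinatorial type of $S_l\cap A_j(a)$. On each set, barycentric subdivision cuts this polytope into simplices whose vertices are semialgebraic functions of $a$. The integral of $f_l(x)\|x-a_j\|^2$ over a simplex is its volume multiplied by a function of $a_j$ and the vertices. That function is analytic near the compact set over which its arguments range, which proves the first claim. For normal mixtures with $k=2$ or $d=1$, the cells are half spaces or intervals, and $W$ is analytic wherever the centres are distinct. $\square$

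**Theorem 2.** *Let $P$ be a finite mixture of nonsingular normal laws and laws with globally subanalytic densities, and suppose* (i) *and* (ii) *hold. Then, for any $k$ and $d$, the equivalent conditions of Theorem 1 hold, and so does* (9).

**Proof.** For $0<\lambda<1$, the function $t\mapsto\rho(\lambda t)/\rho(t)$ is bounded and definable. It is therefore monotone near zero and has a limit. The limit is monotone and multiplicative in $\lambda$, and it is nonzero because $\rho(t)\ge t^{1/2}$ for small $t$. Hence it equals $\lambda^\gamma$ for some $\gamma$. Likewise, for each $z$, the bounded definable function $\sigma_{K_t}(z)/\rho(t)$ has a limit. $\square$

The theorem covers, for example, uniform laws on bounded open semialgebraic sets and mixtures of multivariate $t$ laws with rational degrees of freedom greater than two, provided (i) holds.

Scalar norming detects only the slowest directions. To recover the others we show that, in the subanalytic case, (2) holds exactly after a negligible change in $Z_n$. In the next lemma $\varepsilon$ is a continuous parameter tending to zero.

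**Lemma E.** *Let $F$ be a globally subanalytic function on $\mathbb R^N$. There are finitely many disjoint open sets, covering almost all of $\mathbb R^N$, on each of which one of the following holds locally uniformly in $z$:*

- *$F(\varepsilon z)=0$ for all small $\varepsilon$;*
- *for some rational $r$, $\varepsilon^{-r}F(\varepsilon z)$ converges to a continuous function with no zeros.*

**Proof.** By Proposition 5.2 of Miller (1994), there is a finite set of rational exponents such that, for each $z$, either $F(\varepsilon z)$ is eventually zero or $\varepsilon^{-r}F(\varepsilon z)$ has a finite nonzero limit for one of these exponents. The resulting partition is definable. By cell decomposition, we may discard a nowhere dense definable set of $z$ and assume that $F(\varepsilon z)$ is jointly continuous and of constant sign for $0<\varepsilon<b(z)$, with $b$ positive and continuous. This settles the first alternative.

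In the second, extend $\varepsilon^{-r}F(\varepsilon z)$ to $\varepsilon=0$ by its limit. By Osgood's category theorem, the extension is jointly continuous at $(z,0)$ for a dense set of $z$. That set is definable, so it contains an open subset of full measure. $\square$

**Theorem 3.** *Suppose the standing assumptions hold and $w$ is globally subanalytic on $B$, as in Lemma D(b).*

(a) *The vector $\tilde Z_n=n^{1/2}\nabla W(b_n)$ equals $Z_n+o_p(1)$. With probability tending to one,*

$$b_n-\mu=\nabla\Psi(n^{-1/2}\tilde Z_n).$$

(b) *Let $T$ be a real globally subanalytic function. Either $T(b_n)=0$ with probability tending to one, or $n^\beta T(b_n)\rightsquigarrow H(Z)$, where $\beta$ is rational and $H$ is positively homogeneous of degree $2\beta$ and not almost everywhere zero.*

(c) *There are an orthonormal basis $e_1,\dots,e_{kd}$ and rational numbers $\beta_i\in(0,\frac12]$ such that the variables $n^{\beta_i}e_i'(b_n-\mu)$ converge jointly in law. The limit is carried by no hyperplane.*

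**Proof.** Choose $U$ to be definable. Inequality (7) holds simultaneously for all $v_n$ near $u_n$. Differentiating at $u_n$ gives $\|\tilde Z_n-Z_n\|\le\eta_n$. Thus $u_n$ solves $\nabla w(u)=\varepsilon\tilde Z_n$, and we must show that it is the maximizing solution.

The graph of $\nabla w$ has dimension $kd$. Outside a definable null set $E$, the equation $\nabla w(u)=z$ therefore has finitely many solutions. Enlarge $E$ so that its complement is a finite union of open cells, on each of which $\Psi$ is $C^1$ and the solutions form finitely many $C^1$ branches $g_i(z)$. (Compare Drusvyatskiy, Ioffe and Lewis, 2016.) On these cells $U=\nabla\Psi$ is the only maximizer. The shortfall of a branch,

$$F_i(z)=\Psi(z)-z'g_i(z)+w(g_i(z)),$$

is positive unless $g_i(z)=U(z)$, and $\nabla F_i=U-g_i$.

Apply Lemma E to the indicator of $E$, to each $F_i$ and to its partial derivatives, all extended by zero outside their cells. Let $O$ be the intersection of the resulting open sets of full measure. Since $E$ has no interior, $\varepsilon z\notin E$ for small $\varepsilon$, locally uniformly on $O$.

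Suppose that, near a point of $O$, $F_i(\varepsilon z)$ has exact order $\varepsilon^r$ and one of its partial derivatives with respect to $z$ has exact order $\varepsilon^{r'}$. The mean value theorem on a short segment gives $r'\ge r$. So for each compact $L\subset O$ there is a constant $C$ such that, for $z\in L$ and small $\varepsilon$,

$$\varepsilon\|\nabla F_i(\varepsilon z)\|\le CF_i(\varepsilon z)\qquad\text{whenever }F_i(\varepsilon z)>0. \tag{10}$$

Suppose now that $\tilde Z_n\in L$, so that $u_n=g_i(\varepsilon\tilde Z_n)$ for some $i$. Inequality (7) with $v_n=U(\varepsilon\tilde Z_n)$ gives

$$F_i(\varepsilon\tilde Z_n)\le2\eta_n\varepsilon\|\nabla F_i(\varepsilon\tilde Z_n)\|.$$

When $2C\eta_n<1$, this and (10) force the shortfall to be zero. The probability that $Z$ lies in the interior of $L$ can be made arbitrarily close to one, which proves (a).

For (b), apply Lemma E to $F(z)=T(\mu+U(z))$, and let $2\beta$ be the least exponent that occurs, if any does. Then $\varepsilon^{-2\beta}F(\varepsilon z)$ converges locally uniformly on an open set of full measure. Its limit $H$ is necessarily homogeneous of degree $2\beta$. Now use (a). The same argument gives joint convergence for finitely many functions $T$.

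For (c), let $r(\ell)$ be the least exponent of $\ell'U$, with $r(\ell)=\infty$ if none occurs. It is positive because $U(z)\to0$. Adding two instances of (3) gives

$$\ell'[U(\varepsilon z+\varepsilon\ell)-U(\varepsilon z)]\ge\tfrac12\varepsilon\|\ell\|^2,$$

so $r(\ell)\le1$ for $\ell\ne0$. The sets $\{\ell:r(\ell)\ge r\}$ form a chain of subspaces. Choose an orthonormal basis adapted to this chain, put $\beta_i=r(e_i)/2$, and let $H_i$ be the limit functions from (b).

Suppose $\sum\lambda_iH_i$ is constant almost everywhere. By homogeneity, the terms of each degree $r$ sum to zero. The corresponding partial sum $\ell=\sum\lambda_ie_i$ then has $r(\ell)>r$. But $\ell$ is orthogonal to the subspace of such vectors, so it vanishes. Hence every $\lambda_i$ is zero. $\square$

## 5. Every law occurs

In this section $k=2$ and $d\ge2$. Let $e$ be the last coordinate vector, identify $e^\perp$ with $\mathbb R^{d-1}$, and let $\xi$ be standard normal on that space. Put $m_0=(2/\pi)^{1/2}$.

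For the standard normal law, every hyperplane through the origin gives an optimal split. We break this tie in a prescribed way. Call an even continuous function $\omega\ge0$ on the unit sphere a *profile* if it vanishes exactly at $\pm e$. Near $e$, regard it as a function $\omega(y)$ of the projection $y$ of the unit vector $\theta$ on $e^\perp$. The analogue of (4) is

$$H_n(\zeta)=(\varepsilon c_n)^{-1}\max_{\|y\|\le1/2}\,[\varepsilon\zeta'y-\omega(y)].$$

**Lemma F.** *There is a $\delta>0$ with the following property. Let $P$ be symmetric about the origin, have identity covariance, and lie within quadratic Wasserstein distance $\delta$ of the standard normal law. Suppose that, for every unit vector $\theta$, the variable $\theta'x$ has a density bounded by $0.45$ and*

$$P|\theta'x|=m_0-\omega(\theta),$$

*where $\omega$ is a profile. Then the standing assumptions hold, with $\mu=(m_0e,-m_0e)$. If $c_n/\varepsilon\to\infty$ and $H_n$ converges to a finite $H$ along a subsequence, then along that subsequence*

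$$\frac{b_n-\mu}{m_0c_n}\rightsquigarrow\big(\nabla H(\xi),-\nabla H(\xi)\big),\qquad \frac{w(u_n)}{\varepsilon c_n}\rightsquigarrow2m_0\,[\xi'\nabla H(\xi)-H(\xi)].$$

**Proof.** Write the centres as $s\pm r\theta$ with $r\ge0$. Then

$$W=d+\|s\|^2+r^2-2rP|\theta'(x-s)|.$$

For the standard normal law, a minimizer has $s$ parallel to $\theta$. The problem then reduces to the line, where the unique optimal pair is $\pm m_0$ (Fleischer, 1964). Replacing the normal law by $P$ changes $W^{1/2}$ by at most $\delta$. The low sublevel sets of the normal criterion are compact, and $m_0<5/6$. So for small $\delta$ every minimizer for $P$ has $r\le5/6$.

Put $m(\theta)=m_0-\omega(\theta)$, which is within $\delta$ of $m_0$. By symmetry,

$$P|\theta'x-t|-m(\theta)=\int_0^{|t|}P\{|\theta'x|\le v\}\,dv\in[0,\,0.45t^2].$$

For $r\le5/6$ it follows that

$$W=d-m(\theta)^2+(r-m(\theta))^2+J,\qquad \tfrac14\|s\|^2\le J\le\|s\|^2. \tag{11}$$

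This identifies $\mu$ and proves that it is unique.

Fix $z=(z_1,z_2)$, and let $\zeta$ be the projection of $z_1-z_2$ on $e^\perp$. Only a shrinking neighbourhood of $\mu$ matters in computing $\Psi(\varepsilon z)$. By (11), imposing $s=0$ and $r=m(\theta)$ costs $O(\varepsilon^2)$. What remains is the maximum over $y$ of

$$\varepsilon m_0\zeta'y-2m_0\omega(y)+O\big(\varepsilon\|y\|^2+\varepsilon\omega(y)+\omega(y)^2\big).$$

With or without the last term, this expression is nonnegative at its maximizer, so $\omega(y)=O(\varepsilon\|y\|)$ there. By (5) applied to $\omega$, we have $\|y\|=O(c_n)$. Since also $y\to0$, the last term is $o(\varepsilon c_n)$. Hence $h_n(z)\to2m_0H(\zeta/2)$.

Because $P$ has identity covariance, the projection of $Z_1-Z_2$ on $e^\perp$ has the law of $2\xi$. Lemma B completes the proof. $\square$

**Lemma G.** *Let $d$ be even, and let $\omega=\sum_j\omega_j$ be a profile. Suppose each $\omega_j$ is smooth, even, and supported within distance $\delta_j\le2$ of $\pm e$. Suppose its derivatives of order at most $d$ are bounded by $D_j\delta_j^{2-d}$, where $\sum D_j<\infty$.*

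*Then for all small $\eta>0$ there is a positive continuous density, standard normal outside a compact set, that satisfies the hypotheses of Lemma F with profile $\eta\omega$. If $\omega$ is smooth, the density can be taken smooth and log-concave.*

**Proof.** Let $\mathcal Cg(\theta)$ be the average of $|\theta'x|g(x)$ over the unit sphere. Let $\mathcal Rg(\theta)$ be the average of $g$ over the great subsphere orthogonal to $\theta$. These operators commute with each other and with the spherical Laplacian $\Lambda$. We use two classical identities for smooth even functions (Groemer, 1996, Chapter 3; Helgason, 1999, Chapter III):

- $(\Lambda+d-1)\mathcal C$ is a nonzero multiple of $\mathcal R$;
- for even $d$, $\ \mathcal R^2\prod_{i=1,3,\dots,d-3}[\,i(d-2-i)-\Lambda\,]$ is a nonzero multiple of the identity, the product being empty when $d=2$.

Thus there is a differential operator $\mathcal D$ of order $d$ for which $g_j=\mathcal R\mathcal D\omega_j$ satisfies $\mathcal Cg_j=\omega_j$. A great subsphere meets the support of $\omega_j$ in a set of measure $O(\delta_j^{d-2})$, so $\sup|g_j|\le CD_j$. The sum $g=\sum g_j$ is therefore continuous and even, and $\mathcal Cg=\omega$. If $\omega$ is smooth, a single term suffices and $g$ is smooth.

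Let $\varphi$ be the standard normal density on $\mathbb R^d$. Choose a smooth function $\chi$, compactly supported in $(0,\infty)$, for which $\int\|x\|^i\chi(\|x\|)\varphi(x)\,dx$ equals $0,-1,0$ for $i=0,1,2$. Put

$$f(x)=\varphi(x)\,\big[1+\eta\,\chi(\|x\|)\,g(x/\|x\|)\big].$$

Integration in polar coordinates shows that $f$ has total mass one, identity covariance and profile $\eta\omega$. As $\eta\to0$, the ratio $f/\varphi$ tends to one uniformly, which gives the other hypotheses of Lemma F. If $g$ is smooth the convergence holds in $C^2$, which gives log-concavity. $\square$

**Theorem 4.** *Let $k=2$ and let $d$ be even.*

(a) *Let $0\le\alpha\le1$, and let $K\ne\{0\}$ be a compact convex subset of $\mathbb R^{d-1}$ containing $0$. There is a positive continuous density, standard normal outside a compact set and satisfying* (i), *such that for suitable $c_n$*

$$(b_n-\mu)/c_n\rightsquigarrow(Y,-Y),\qquad Y=\sigma_K(\xi)^\alpha y_K(\xi).$$

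(b) *Let $\vartheta_n>0$ tend to zero. There is a smooth log-concave density, standard normal outside a compact set and satisfying* (i), *with the following property. For every probability law on $\mathbb R^{d-1}$, there are a vector $Y$ whose law is a translate of it, a subsequence, and constants with $c_n/\vartheta_n\to\infty$, along which $(b_n-\mu)/c_n\rightsquigarrow(Y,-Y)$. For this density, $W(b_n)-W(\mu)$ is not $O_p(\vartheta_nn^{-1/2})$.*

**Proof.** (a) We may assume that $K$ has radius one. Put $\gamma=\alpha/(1+\alpha)$. For small $s>0$, let $F(s)=s^{1/\gamma}/\log^2s$ if $\gamma>0$, and $F(s)=e^{-1/s}$ if $\gamma=0$. In both cases $F^{-1}$ is regularly varying at zero with index $\gamma$, and

$$|F^{(l)}(s)|\le Cs^{2-l}/\log^2s\qquad(0\le l\le d).$$

Choose smooth convex bodies $L_1\supset L_2\supset\cdots$ with intersection $K$, each having $0$ in its interior. Let $N_i$ be the gauge of $L_i$. Let $\psi_j(y)=\psi(2^jy)$ be a smooth dyadic partition of unity on a punctured neighbourhood of the origin, and put

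$$N=\sum_j\psi_jN_{i(j)},\qquad N(0)=0.$$

Let $i(j)$ increase to infinity so slowly that, for large $j$ and $0\le l\le d$, the derivatives of $N$ of order $l$ are at most $(\log j)2^{-j(1-l)}$ on the support of $\psi_j$. Note that $N(y)\ge N_1(y)\ge c\|y\|$.

Define $\omega(y)=F(N(y))$ near the origin, and extend it to a profile that is smooth away from $\pm e$. By the chain rule, the derivatives of $\psi_j\omega$ of order $l\le d$ are bounded by

$$C(\log j)^{d+2}j^{-2}\,2^{-j(2-l)}.$$

So Lemma G applies, with the even extensions of these pieces and one smooth remainder.

For each $i$ and all small $s$, we have $sK\subset\{N\le s\}\subset sL_i$. The sets $\{\eta\omega\le t\}$ therefore have limiting shape $K$ and radius asymptotic to $F^{-1}(t/\eta)$. Lemma C(b), applied to $\eta\omega$, gives $H_n\to\sigma_K^{1+\alpha}/(1+\alpha)$. Here $c_n/\varepsilon\to\infty$ because $F(s)=o(s^2)$. Now apply Lemma F.

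(b) Consider the finite sets of pairs $(y,t)$ in which the $y$ are distinct nonzero rational vectors and the $t$ are positive rationals. Adjoin $(0,0)$ to each set. List the sets as $S_1,S_2,\dots$, each infinitely often, and put

$$G_j(\zeta)=\max_{(y,t)\in S_j}(\zeta'y-t).$$

Every finite convex $H\ge0$ with $H(0)=0$ is the supremum of its affine minorants. It is therefore the pointwise limit of a subsequence of the $G_j$.

Choose numbers $\lambda_j$, functions $v_j$ and integers $n_j$ inductively, in that order.

1. Take $\lambda_j>0$ so small that the points $\lambda_jy$, for $(y,t)\in S_j$, have norm less than $1/(4j)$ and lie where $v_1,\dots,v_{j-1}$ vanish. Surround these points by disjoint closed balls of radius at most $\lambda_j/j$, contained in $\{\|y\|<1/(4j)\}$.

2. Take a smooth $v_j\ge0$ that vanishes near $0$. For each $(y,t)\in S_j$, let it equal $t$ at $\lambda_jy$ and be at least $t$ on the surrounding ball. Outside the balls, let it equal a constant larger than $j/\lambda_j$ and than all these $t$.

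3. With $\tau_j=\lambda_jn_j^{-1/2}$, take $n_j>n_{j-1}$ so large that $\lambda_j\ge j\max(n_j^{-1/2},\vartheta_{n_j})$ and
$$\tau_j\|v_j\|_{C^j}\le2^{-j}\min(1,\tau_1,\dots,\tau_{j-1}).$$

The function $\omega=\sum\tau_jv_j$ is smooth, vanishes only at $0$, and is constant for $\|y\|\ge\frac14$. It thus extends to a smooth profile. The terms after the $j$th sum to at most $2^{-j}\tau_j$. The earlier terms are nonnegative and vanish at the points $\lambda_jy$. With $c_{n_j}=\lambda_j$, it follows that

$$G_j(\zeta)-2^{-j}\le H_{n_j}(\zeta)\le G_j(\zeta)+\|\zeta\|/j\qquad\text{for }\|\zeta\|\le j.$$

So every finite convex $H\ge0$ with $H(0)=0$ is a subsequential limit of $H_{n_j}$. The same is true for the profile $\eta\omega$ supplied by Lemma G, since that change replaces $H_n(\zeta)$ by $\eta H_n(\zeta/\eta)$.

Given a law $\nu$, McCann's theorem provides a convex $G$ for which $\nabla G(\xi)$ has law $\nu$. It is finite everywhere, because its domain is convex and has full measure. Subtracting a supporting affine function at $0$ gives an $H$ of the required kind, and $\nabla H(\xi)$ has a translate of $\nu$ as its law. Lemma F gives the first assertion. The choice $H(\zeta)=\|\zeta\|^2/2$ gives the second. $\square$

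These densities satisfy every hypothesis of Pollard's theorem except the positive definiteness of $\Gamma$. A general covariance $V$ can be absorbed into $K$ by a linear change of variable. Hence, when the dimension is allowed to vary, Theorems 1 and 4(a) identify the class of limit laws exactly, up to linear embedding. They do not say which laws occur for a prescribed pair $(k,d)$, and they do not treat distributions for which (i) fails.

Very slow rates need no elaborate construction. They already occur among the normal mixtures of Theorem 2.

**Example.** Define quadratic forms $Q_l(\theta)=\theta'M_l\theta$, with $M_l$ symmetric, by

$$Q_l=\theta_l^2-\theta_{l+1}\theta_d\quad(1\le l\le d-2),\qquad Q_{d-1}=\theta_{d-1}^2.$$

For small $\tau>0$, let $P$ be the equal mixture of the $2(d-1)$ laws $N(0,I\pm\tau M_l)$. Then $P|\theta'x|=m_0-\omega(\theta)$, where

$$\omega=\frac{m_0}{d-1}\sum_l\Big[1-\tfrac12(1+\tau Q_l)^{1/2}-\tfrac12(1-\tau Q_l)^{1/2}\Big].$$

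By strict concavity of the square root, $\omega$ vanishes only where all the $Q_l$ do, that is, at $\pm e$. Lemma F applies.

Near $e$ we have $\omega\sim\kappa\sum Q_l^2$, with $\kappa=m_0\tau^2/(8(d-1))$. Working down from $l=d-1$ shows that, on $\{\omega\le t\}$,

$$|y_l|\le(1+o(1))(t/\kappa)^{2^{\,l-1-d}}.$$

The bound for $y_1$ is attained asymptotically, with either sign, on the curve $Q_1=\dots=Q_{d-2}=0$. Thus $\gamma=2^{-d}$, and the limiting shape is a symmetric segment. The centres converge at the rate

$$n^{-1/(2^{d+1}-2)},$$

and the limit is a fixed nonzero vector multiplied by $\operatorname{sign}(\xi_1)|\xi_1|^{1/(2^d-1)}$.

In the plane, $P$ is the equal mixture of two centred normal laws with covariances $\operatorname{diag}(1\pm\tau,1)$. Its optimal pair of centres is unique. The first coordinate of $n^{1/6}b_{n1}$ converges in law to $(4\xi/(\pi\tau^2))^{1/3}$.
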